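# The Query Complexity of Low-Rank Updates of Matrix Square Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$k$ change to a positive definite matrix $A$ changes its square root by a matrix of small numerical rank. We determine how many matrix-vector products are needed to find this correction. Suppose that the old and new $n\times n$ matrices have spectra in $[1,\kappa]$, that their difference is semidefinite, and that products with $A^{1/2}$ and $A^{-1/2}$ are available. For sufficiently large $n$, $\kappa$ and $1/\varepsilon$, the number of products needed for spectral norm error $\varepsilon\sqrt\kappa$ is

$$\Theta\Big(\min\Big\{n,\ k\,\kappa^{1/8}\log\big(1+\kappa^{-1/8}\varepsilon^{-1/2}\big)\Big\}\Big).$$

The lower bound holds for all adaptive randomized algorithms, and a deterministic projection method attains it in exact arithmetic. This is one case of a formula that covers updates and downdates, the root and its inverse, and solves with $A$ or $A^{1/2}$ at any prescribed finite set of nonnegative shifts. The constants depend only on the number of shifts. We also obtain lower bounds for Riccati and Lyapunov solvers.

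## 1 Introduction

Covariance matrices, precision matrices and preconditioners are often revised by adding or subtracting a matrix of small rank. Whitening, sampling and preconditioning then require the square root, or inverse square root, of the revised matrix. Since the old root is at hand, one would like to correct it instead of starting again.

Shmueli, Drineas and Avron (2022) asked whether a good low-rank correction exists, and whether it can be found efficiently from implicit access to $A^{1/2}$, $A^{-1/2}$, or both. Their decay bound settles existence: rank $r=O(k\log\kappa\log(1/\varepsilon))$ suffices. They compute a correction by solving a Riccati equation, at a cost of $O(r^2)$ products under an assumption on the solver's iteration count. This leaves open the true cost of an accurate correction, and how much the old root helps.

In this paper we answer both questions up to constant factors, simultaneously in the dimension, rank, condition number and accuracy. Let both spectra lie in $[1,\kappa]$, and allow spectral norm error $\varepsilon\sqrt\kappa$ for the root and $\varepsilon$ for its inverse. For large $n$, $\kappa$ and $1/\varepsilon$, the optimal number of products for a semidefinite rank-$k$ perturbation is $\Theta(\min\{n,km\})$, with $m$ as follows.

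| Products available | Square root | Inverse square root |
|---|---|---|
| $A$ | $\kappa^{1/2}\log(1+\kappa^{-1/2}\varepsilon^{-1})$ | $\kappa^{1/2}\log(1/\varepsilon)$ |
| $A$ and $A^{-1}$ | $\kappa^{1/4}\log(1+\kappa^{-1/4}\varepsilon^{-1})$ | the same |
| $A^{1/2}$ | $\kappa^{1/4}\log(1+\kappa^{-1/4}\varepsilon^{-1/2})$ | $\kappa^{1/4}\log(1/\varepsilon)$ |
| $A^{-1/2}$ | $\kappa^{1/4}\log(1/\varepsilon)$ | $\kappa^{1/4}\log(1+\kappa^{-1/4}\varepsilon^{-1/2})$ |
| $A^{1/2}$ and $A^{-1/2}$ | $\kappa^{1/8}\log(1+\kappa^{-1/8}\varepsilon^{-1/2})$ | the same |

Thus the old root halves the exponent of $\kappa$, and can do no more. In particular, the cost of an accurate correction is not bounded by any polynomial in its rank. Our main result, Theorem 2, also allows shifted solves. It shows that a rational Krylov method is optimal among all algorithms with the same prescribed shifts, up to a factor that depends on their number.

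Most of the work is in the lower bound. We first prove that $k$ accurate vectors in the intersection of a fixed and a random subspace cannot be found without reading a constant fraction of the input. We then hide this problem in a matrix whose resolvents at the prescribed shifts are cheap to simulate. Finally, we show that a single square root correction reveals the hidden vectors.

### 1.1 Related Work

Beckermann, Kressner and Schweitzer (2018) introduced Krylov projection for low-rank updates of matrix functions. Beckermann, Cortinovis, Kressner and Schweitzer (2021) extended it to rational Krylov spaces and bounded its error by rational approximation. Our algorithm uses their projection formula, and for spaces generated by $A$ it is their method. For spaces generated by $A^{1/2}$ we need a different analysis, because $A^{1/2}$ and the new root do not differ by a matrix of rank $k$. The fourth-root convergence rate obtained from a matrix and its inverse goes back to Druskin and Knizhnerman (1998) and, for Lyapunov equations, to Knizhnerman and Simoncini (2011). These works analyze particular methods and do not give lower bounds for arbitrary algorithms.

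Several lower bounds are known for randomized algorithms that use products. Simchowitz, El Alaoui and Recht (2018) use a determinant potential to treat several eigenvectors. Chewi et al. (2023) reduce adaptive algorithms to block Krylov methods in high dimension. Dereziński, Epperly and Meyer (2026) determine the dependence on conditioning and accuracy for one linear system. Closest to our Lemma 3 are Braverman et al. (2020), who use the invariance of the unexplored part of a Wishart matrix, and Zhang et al. (2026), who track overlap with a null space to get rank-dependent bounds for low-rank approximation. We borrow these general ideas. To our knowledge, none of these results permits products with the inverse or shifted solves.

The matrices $L_\omega$ in Section 3.2 are the unitary perturbations of Clark (1972), written in the standard realization form of a Blaschke product.

## 2 Preliminaries

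### 2.1 Notation and Basic Definitions

We write $\|\cdot\|$ for the spectral norm, $\sigma_j$ for the $j$th largest singular value, $M^+$ for the pseudoinverse, and $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$. The letter $C$ denotes an absolute constant that may change between occurrences. A subscript $s$ in $\Omega_s$ or $\Theta_s$ allows dependence on $s$.

For positive semidefinite $A$ and $B$, operator monotonicity of the square root gives $\|B^{1/2}-A^{1/2}\|\le\|B-A\|^{1/2}$.

### 2.2 Gaussian Matrices

A Gaussian matrix has independent standard normal entries. We use Propositions 10.1 and 10.2 of Halko, Martinsson and Tropp (2011). If $G$ is Gaussian with $j$ columns and $M$ is fixed, then

$$\mathbb E\|MG\|\le\sqrt j\,\|M\|+\|M\|_F.\tag{1}$$

If $G$ is an $i\times(i+a)$ Gaussian matrix and $a\ge2$, then

$$\mathbb E\|G^+\|_F^2=\frac{i}{a-1},\qquad \mathbb E\|G^+\|\le\frac{e\sqrt{i+a}}{a}.\tag{2}$$

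For $i=1$, both statements follow from the mean of an inverse chi-squared variable.

### 2.3 Problem Statement

Let $A=E^p$, where $E$ is symmetric positive definite and $p\in\{1,2\}$. Fix a set $\Xi\subset[0,\infty]$ of $s\ge1$ shifts. It may depend on all parameters of the problem, but not on the input matrices or the algorithm's random choices.

A *query* to $E$ specifies a vector $v$ and a shift $\xi\in\Xi$. The answer is $(E+\xi I)^{-1}v$ if $\xi<\infty$, and $Ev$ if $\xi=\infty$. The setting of Shmueli et al. is $p=2$ and $\Xi\subseteq\{0,\infty\}$.

**Problem 1.** Let $\alpha,\beta\in\{\pm1\}$. We are given $Z\in\mathbb R^{n\times k}$ and query access to $E$. The spectra of $A$ and $B=A+\alpha ZZ^T$ are promised to lie in $[1,\kappa]$. Put $\Delta=B^{\beta/2}-A^{\beta/2}$. Return a matrix $\tilde\Delta$ with

$$\|\tilde\Delta-\Delta\|\le\varepsilon\Lambda,\qquad \Lambda:=\max_{1\le t\le\kappa}t^{\beta/2}.$$

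An algorithm may choose its queries and its output as arbitrary measurable functions of $Z$, earlier answers and a random seed. Let $q^*$ be the least number of queries with which some algorithm succeeds with probability at least $2/3$ on every input.

Put $K=\kappa^{1/p}$, and let $\bar\xi=\min\{K,\max\{1,\xi\}\}$. For $x\in[1,K]$ define

$$d(x)=\min_{\xi\in\Xi}\max\Big\{\frac{x}{\bar\xi},\frac{\bar\xi}{x}\Big\},\qquad w(x)=\frac{x^{p\beta/2}}{\Lambda}.$$

So $d(x)$ is the multiplicative distance from the scale $x$ to the nearest shift, and $w(x)\le1$ is the relative size of the root at that scale. Let

$$m(\varepsilon)=\max_{1\le x\le K}\ \sqrt{d(x)}\,\log\frac{w(x)}{\varepsilon}.$$

**Theorem 2.** *Suppose that $n$, $\kappa$ and $1/\varepsilon$ exceed a constant depending only on $s$. For every $1\le k\le n$ and all $p,\alpha,\beta,\Xi$ as above,*

$$q^*=\Theta_s\big(\min\{n,\ k\,m(\varepsilon)\}\big).$$

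*A deterministic algorithm with $O(\min\{n,sk\,m(\varepsilon)\})$ queries returns $\tilde\Delta=\alpha\beta UU^T$, where $U$ has $O(k\log\kappa\log(1/\varepsilon))$ columns.*

Section 3 proves the lower bound. Sections 4 and 5 prove the upper bound.

## 3 Lower Bounds for Square Root Corrections

### 3.1 Finding the Intersection of Two Subspaces

Let $a\ge2$ and $h\ge1$ be integers, and put $N=2ah+a$. Let $\mathcal Y\subset\mathbb R^N$ be the span of the first $ah+a$ coordinate vectors, and let $O$ be a Haar distributed orthogonal matrix. Almost surely,

$$\mathcal N=\mathcal Y\cap O^T\mathcal Y$$

has dimension $a$. In this section a *product* means multiplication of a vector by $O$ or $O^T$.

**Lemma 3.** *Suppose that an algorithm uses at most $q$ products, where $q+k\le ah/5$, and returns a subspace of dimension $k$. For $0<\delta<1$, the probability that all its unit vectors are within distance $\delta$ of $\mathcal N$ is at most $a/(2k\log(1/\delta))$.*

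*Proof.* Condition on the random seed. Let the algorithm finish by multiplying $O$ with a basis of its output. We split each product into at most two elementary steps, and maintain subspaces $\mathcal Y_j\subseteq\mathcal D_j$ and $\mathcal Y_j'\subseteq\mathcal D_j'$. They are determined by the first $j$ answers and satisfy two conditions.

1. The map $O$ is known on $\mathcal D_j^\perp$. Given the answers, its restriction to $\mathcal D_j$ is a uniformly distributed isometry onto $\mathcal D_j'$.
2. The space $\mathcal N_j:=\mathcal Y_j\cap O^T\mathcal Y_j'$ equals $P_{\mathcal D_j}\mathcal N$.

Initially $\mathcal D_0=\mathcal D_0'=\mathbb R^N$ and $\mathcal Y_0=\mathcal Y_0'=\mathcal Y$.

A forward step reveals $x'=Ox$ for a unit vector $x\in\mathcal D_j$ that is either in $\mathcal Y_j$ or orthogonal to it. Set $\mathcal D_{j+1}=\mathcal D_j\cap x^\perp$ and $\mathcal D'_{j+1}=\mathcal D'_j\cap x'^\perp$. Condition 1 persists by invariance under the orthogonal maps of $\mathcal D_j$ that fix $x$. For condition 2 there are two cases.

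- If $x\perp\mathcal Y_j$, set $\mathcal Y_{j+1}=\mathcal Y_j$ and $\mathcal Y'_{j+1}=\mathcal Y'_j\cap x'^\perp$. Then $\mathcal N_{j+1}=\mathcal N_j\perp x$.
- If $x\in\mathcal Y_j$, set $\mathcal Y_{j+1}=\mathcal Y_j\cap x^\perp$ and $\mathcal Y'_{j+1}=(I-x'x'^T)\mathcal Y'_j$. A vector $y\perp x$ belongs to $\mathcal N_{j+1}$ exactly when $y+cx\in\mathcal N_j$ for some scalar $c$. Hence $\mathcal N_{j+1}=(I-xx^T)\mathcal N_j$.

To answer a product $Ov$, first reveal the image of the component of $v$ in $\mathcal D_j\cap\mathcal Y_j^\perp$, and then that of its component in $\mathcal Y_j$. Products with $O^T$ are treated symmetrically, exchanging primed and unprimed spaces and replacing $\mathcal N$ by $O\mathcal N$. Add steps if necessary so that there are exactly $j_*=2(q+k)$. Both $\mathcal Y_j$ and $\mathcal Y'_j$ have dimension at least $ah+a-j$.

Let $\Phi$ be an orthonormal basis of $\mathcal N$, and put

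$$\Psi_j=\det(\Phi^TP_{\mathcal D_j}\Phi)=\det\big((O\Phi)^TP_{\mathcal D'_j}O\Phi\big).$$

Then $\Psi_0=1$, and a forward step multiplies $\Psi_j$ by $1-\|P_{\mathcal N_j}x\|^2$. In the first case this factor is one. In the second case, condition 1 shows that the conditional law of $\mathcal N_j$ is invariant under the orthogonal group of $\mathcal Y_j$. Inductively $\Psi_j>0$ almost surely, so $\mathcal N_j$ is a uniform $a$-dimensional subspace of $\mathcal Y_j$. With $i=\dim\mathcal Y_j-a$, the conditional law of $\Psi_j/\Psi_{j+1}-1$ is therefore that of a ratio $\chi_a^2/\chi_i^2$ of independent variables. Its mean is $a/(i-2)$. Backward steps obey the same estimate, so

$$\mathbb E\log\frac1{\Psi_{j_*}}\le\sum_{j<j_*}\frac{a}{ah-j-2}\le\frac{aj_*}{ah-j_*-1}\le a.$$

Suppose that the output $\mathcal F$ has the stated accuracy. For $0\ne f\in\mathcal F$, the sine of the angle between $f$ and $y=P_{\mathcal N}f$ is at most $\delta$. Since $f\perp\mathcal D_{j_*}$, we have $\|P_{\mathcal D_{j_*}}y\|\le\delta\|y\|$. These vectors $y$ fill a $k$-dimensional subspace of $\mathcal N$, so $\Psi_{j_*}\le\delta^{2k}$. As $\Psi_{j_*}\le1$ always, Markov's inequality completes the proof. ∎

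Next we turn $\mathcal N$ into an eigenspace. Let $R=2P_{\mathcal Y}-I$ and $Q=RO^TRO$. The matrix $Q$ is orthogonal, and applying $Q$ or $Q^T$ takes two products.

**Lemma 4.** *Almost surely $\ker(I-Q)=\mathcal N$. With probability at least $0.95$,*

$$\|(I-Q)^+\|\le Ch,\qquad\|(I-Q)^+\|_F\le Ch\sqrt a.$$

*Proof.* With $\mathcal L=O^T\mathcal Y$ we have $I-Q=2R(P_{\mathcal Y}-P_{\mathcal L})$. The nonzero singular values of $P_{\mathcal Y}-P_{\mathcal L}$ are the nonzero sines of the principal angles between the two spaces, each repeated twice.

The space $\mathcal L^\perp$ is distributed as the row space of an $ah\times N$ Gaussian matrix $\Gamma$. Let $G$ consist of its first $ah+a$ columns. The sines are the $ah$ numbers

$$\sigma_j\big((\Gamma\Gamma^T)^{-1/2}G\big)\ge\sigma_j(G)/\|\Gamma\|>0.$$

So the kernel has dimension $a$ and equals $\mathcal N$. By (1), (2) and Markov's inequality, with probability at least $0.95$ we have $\|\Gamma\|\le C\sqrt{ah}$, $\|G^+\|\le C\sqrt{h/a}$ and $\|G^+\|_F\le C\sqrt h$. ∎

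### 3.2 A Matrix Whose Shifted Solves Are Cheap to Simulate

For the rest of Section 3, let $\gamma=C_0s^4$, where $C_0$ is a sufficiently large absolute integer. Constants denoted by $C$ do not depend on $C_0$. We consider positive integers $k,h,\ell$ and a point $x_*$ such that

$$\ell\ge\gamma,\qquad \gamma\le x_*\le K/\gamma,\qquad d(x_*)\ge\gamma h^2,\tag{3}$$

and we use the construction of Section 3.1 with $a=k\ell$.

**Lemma 5.** *Assume (3). There are a symmetric matrix $X$ of order $(2s+2)N$, determined by $O$, a random matrix $Y$ with $k$ columns, and a fixed matrix $\Pi$ of norm one, with the following properties.*

*(a) The spectrum of $x_*X$ lies in $[2,K/2]$. Each query to $x_*X$ can be answered with four products.*

*(b) The matrix $Y$ can be generated with at most $kh\ell/20$ products.*

*(c) Let $P$ be the orthogonal projector onto $\ker(X-I)$. With probability at least $0.9$, the only eigenvalue of $X$ in $[10^{-4},10^4]$ is $1$, the columns of $\Pi PY$ lie in $\mathcal N$, and*

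$$\|Y\|+\|X^{-1}Y\|\le C,\qquad\sigma_k(\Pi PY)\ge1/C.$$

*Proof.* Let $H=C_1s^2h$, where $C_1$ is a large absolute integer. We choose $C_0$ after $C_1$, so that in particular $d(x_*)\ge2H^2$.

*Step 1: a change of variable.* Put

$$x_-=\max\{H^{-2},2/x_*\},\qquad x_+=\min\{H^2,K/(2x_*)\}.$$

Both $1/x_-$ and $x_+$ are at least $2\cdot10^4$. Define a Möbius map $x\mapsto y$ by

$$\frac{1+y}{1-y}=\rho(x):=\frac{(x-x_-)(x_+-1)}{(1-x_-)(x_+-x)}.$$

It maps $[x_-,x_+]$ onto $[-1,1]$, and $1$ to $0$. Call its inverse $\psi$.

Since $d(x_*)\ge2H^2$, every $\xi\in\Xi$ satisfies either $\xi/x_*\ge H^2=x_+$ or $\xi/x_*\le H^{-2}=x_-$. The number $\rho(-\xi/x_*)$ is negative. Its modulus is at least $H^2/4$ in the first case and at most $4/H^2$ in the second. Define $z_\xi\in(-1,1)$ by

$$\rho(-\xi/x_*)=-\Big(\frac{1+z_\xi}{1-z_\xi}\Big)^2.$$

Then $1-|z_\xi|\le4/H$, and the point $x=-\xi/x_*$ corresponds to $y=(z_\xi+z_\xi^{-1})/2$.

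Also let $y_0=\sqrt{1+H^{-2}}$ and $\hat z=y_0-1/H$. Then $y_0=(\hat z+\hat z^{-1})/2$ and $0<1-\hat z\le1/H$. With $\zeta$ ranging over $\hat z$ and the $s$ numbers $z_\xi$, set

$$b(z)=\prod_\zeta\frac{\zeta^2-z^2}{1-\zeta^2z^2}.$$

This Blaschke product has degree $\nu=2s+2$, and $b(\pm i)=1$. Each factor differs from one by $(1-\zeta^2)(1+z^2)/(1-\zeta^2z^2)$. On the unit circle the factors are unimodular, and $|1-\zeta^2z^2|\ge|\zeta|\,|1-z^2|$. Hence, for $|z|=1$ and $y=\operatorname{Re}z$,

$$|1-b(z)|\sqrt{1-y^2}\le\frac{8\nu}{H}|y|.\tag{4}$$

*Step 2: the matrix $X$.* There is a real orthogonal matrix $\begin{pmatrix}F&u\\v^T&b_0\end{pmatrix}$, with $F$ of order $\nu$ and spectral radius less than one, such that

$$b(z)=b_0+z\,v^TR_zu,\qquad R_z=(I-zF)^{-1}.$$

Indeed, the factor $(z-\zeta)/(1-\zeta z)$ is realized by $F=\zeta$, $u=v=\sqrt{1-\zeta^2}$ and $b_0=-\zeta$. Connecting such realizations in series preserves orthogonality and gives a triangular $F$. The overall sign can be absorbed in the last row. Note that $|b_0|=|b(0)|<1$.

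For $|\omega|=1$ let

$$L_\omega=F+\frac{\omega}{1-b_0\omega}\,uv^T.$$

For a vector $f$, put $c=\omega v^Tf/(1-b_0\omega)$. The orthogonal matrix above maps $(f,c)$ to $(L_\omega f,c/\omega)$, so $L_\omega$ is unitary. By the Sherman–Morrison formula,

$$(I-zL_\omega)^{-1}=R_z+\frac{z\omega}{1-\omega b(z)}R_zuv^TR_z.\tag{5}$$

The eigenvalues of $L_\omega$ are the numbers $1/z$ with $|z|=1$ and $\omega b(z)=1$. The corresponding eigenspace is spanned by $R_zu$.

Now define

$$L=F\otimes I+uv^T\otimes Q(I-b_0Q)^{-1},\qquad J=\tfrac12(L+L^T),\qquad X=\psi(J).$$

Diagonalizing $Q$ turns $L$ into the direct sum of the $L_\omega$ over the eigenvalues $\omega$ of $Q$. So $L$ is orthogonal, and the spectrum of $X$ lies in $[x_-,x_+]$.

If $b(z)=0$, then (5) gives

$$(I-zL)^{-1}=R_z\otimes I+zR_zuv^TR_z\otimes Q.$$

The coefficient of $Q$ has rank one, so applying this matrix takes one multiplication by $Q$. Its transpose takes one multiplication by $Q^T$. Moreover, with $y=(z+z^{-1})/2$,

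$$(I-zL)^{-1}+(I-zL^T)^{-1}-I=\frac{1-z^2}{2z}(yI-J)^{-1}.$$

So this resolvent of $J$ costs four products. The matrix applied in a query with shift $\xi$ is a Möbius function of $J$ with pole $(z_\xi+z_\xi^{-1})/2$. It is therefore a linear combination of $I$ and one such resolvent. This proves (a).

*Step 3: the spectrum.* An eigenvalue $y=\operatorname{Re}z$ of $J$ vanishes exactly when $z=\pm i$, which forces $\omega=1$. Hence

$$\ker(X-I)=\ker J=\mathcal E\otimes\mathcal N,$$

where $\mathcal E=\ker(L_1+L_1^T)$ is a fixed plane. Choose a unit vector $e\in\mathcal E$ and put $\Pi=e^T\otimes I_N$.

For a nonzero eigenvalue $y$ arising from $\omega\ne1$, inequality (4) gives

$$\frac{1-y^2}{y^2}\le\frac{64\nu^2}{H^2|1-\omega|^2}.$$

For a nonzero eigenvalue arising from $\omega=1$, the same bound holds with $2$ in place of $|1-\omega|$. To see this, recall that $\arg b$ is strictly monotone on the circle. So $b$ takes the value $-1$ between $z$ and the nearer of $\pm i$. Apply (4) at that point, whose real part has modulus at most $|y|$.

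Each eigenvalue of $Q$ contributes $\nu$ eigenvalues of $J$. On the event of Lemma 4, a large enough $C_1$ thus gives

$$\max_{y\ne0}\frac{1-y^2}{y^2}<10^{-4},\qquad\sum_{y\ne0}\frac{1-y^2}{y^2}\le a,\tag{6}$$

where eigenvalues are counted with multiplicity. If $x\in[10^{-4},10^4]$ and $x\neq1$, then $x/4\le\rho(x)\le4x$, and so

$$\frac{1-y^2}{y^2}=\frac{4\rho}{(\rho-1)^2}\ge4\min\{\rho,1/\rho\}\ge10^{-4}.$$

Together with (6), this proves the spectral gap in (c).

*Step 4: the matrix $Y$.* Let $M=J^2(y_0^2I-J^2)^{-1}$. Its spectrum lies in $[0,H^2]$. Since $b(\pm\hat z)=0$, applying it costs eight products. By (6), its nonzero eigenvalues $\mu$ satisfy $1/\mu\le(1-y^2)/y^2+2/H^2$. Hence $\mu\ge1$, and

$$\sum_{\mu\ne0}1/\mu\le a+2\nu N/H^2\le2a.$$

On $[x_-,x_+]$ we have $\rho(x)\le x$ for $x\le1$. For such $x$, $y_0^2-y^2\le4\rho+H^{-2}\le5x$. It follows that the commuting matrices $X^{-1}$ and $M$ satisfy $X^{-1}\preceq5(I+M)$.

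Let $\varphi$ be the Fejér polynomial of degree $H-1$ defined by

$$\varphi(H^2\sin^2\phi)=\frac{\sin^2H\phi}{H^2\sin^2\phi}.$$

It satisfies $\varphi(0)=1$ and $0\le\varphi(\mu)\le\min\{1,1/\mu\}$ on $[0,H^2]$. With an independent Gaussian matrix $G$ having $k$ columns, put

$$Y=a^{-1/2}\varphi(M)^2G.$$

This costs at most $16Hk\le kh\ell/20$ products, proving (b).

The matrix $(I+M)\varphi(M)^2$ has spectral norm at most $2$ and squared Frobenius norm at most $10a$. By (1), the conditional mean of $\|(I+M)Y\|$ is bounded by an absolute constant. Finally,

$$\Pi PY=a^{-1/2}(e^T\otimes P_{\mathcal N})G.$$

In an orthonormal basis of $\mathcal N$, this is $a^{-1/2}$ times an $a\times k$ Gaussian matrix. Since $a=k\ell\ge4k$, (2) bounds the mean of $1/\sigma_k(\Pi PY)$ by an absolute constant. Markov's inequality now gives (c). ∎

### 3.3 Reading the Eigenspace from a Correction

We attach to $X$ a few known eigenvalues. The corresponding columns of the correction are resolvents of the new root, and a linear combination of them isolates the hidden eigenspace.

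**Proposition 6.** *Assume (3), $n\ge\gamma kh\ell$, and $\varepsilon\le e^{-38\ell}w(x_*)$. Then $q^*>kh\ell/32$.*

*Proof.* Let $\ell'=2\ell+2$ and $\tau_j=1+j/\ell'$ for $1\le j\le\ell'$. Define

$$g(x)=x^\ell\prod_{j=1}^{\ell'}\frac{1+\tau_j}{x+\tau_j}=\sum_{j=1}^{\ell'}\frac{c_j}{x+\tau_j}.$$

We have $g(1)=1$. For positive $x\notin[10^{-2},10^2]$,

$$0\le g(x)\le9\Big(\frac{9x}{(1+x)^2}\Big)^\ell\le9e^{-2\ell}.\tag{7}$$

The residues satisfy

$$\sum_j|c_j|\le2^\ell3^{\ell'}\sum_j\frac{(\ell')^{\ell'-1}}{(j-1)!\,(\ell'-j)!}\le(12e)^{\ell'}\le e^{10\ell}.\tag{8}$$

Since $g(x)=O(x^{-2})$ at infinity, $\sum_jc_j=0$. Therefore we also have

$$g(x)=-\sum_j\frac{\tau_jc_j}{x(x+\tau_j)}.\tag{9}$$

Take $X$ and $Y$ from Lemma 5, and set

$$S=X^{p/2}\oplus\tau_1I_k\oplus\dots\oplus\tau_{\ell'}I_k,\qquad Z_0=\begin{pmatrix}Y\\I_k\\\vdots\\I_k\end{pmatrix},\qquad\theta=e^{-13\ell}.$$

The order of $S$ is at most $\gamma kh\ell$. Pad $S$ with an identity block, and $Z_0$ with zero rows, to reach order $n$. The input to Problem 1 is

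$$A=x_*^pS^2,\qquad Z=x_*^{p/2}\theta Z_0.$$

Its matrix $E$ is the direct sum of $x_*X$ and a known matrix. So each query costs four products.

Work on the event in Lemma 5(c). Then $\|Z_0\|^2+\|S^{-1}Z_0\|^2\le C\ell$, so $A/2\preceq B\preceq2A$. The spectrum of $A$ lies in $[2,\kappa/2]$, and hence the input satisfies the promise.

Let $T=(S^2+\alpha\theta^2Z_0Z_0^T)^{1/2}$. After division by $x_*^{p\beta/2}=\Lambda w(x_*)$, a successful output approximates $T^\beta-S^\beta$ within $e^{-38\ell}$.

Let $G_j$ consist of the $k$ columns of the identity that belong to the block $\tau_jI_k$. Then $SG_j=\tau_jG_j$ and $(T^2-\tau_j^2I)G_j=\alpha\theta^2Z_0$. Consequently,

$$(T-S)G_j=\alpha\theta^2(T+\tau_jI)^{-1}Z_0,$$

$$(T^{-1}-S^{-1})G_j=-\alpha\theta^2\tau_j^{-1}T^{-1}(T+\tau_jI)^{-1}Z_0.$$

Put $W=\sum_j\tau_j^{1-\beta}c_jG_j$. Using (9) when $\beta=-1$, we obtain in all four cases

$$(T^\beta-S^\beta)W=\alpha\theta^2g(T)Z_0.\tag{10}$$

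By (8), $\|W\|\le4e^{10\ell}$. So the output determines $g(T)Z_0$ within $4e^{-2\ell}$. The resolvent identity and $\|T-S\|\le\theta\|Z_0\|$ give

$$\|(g(T)-g(S))Z_0\|\le e^{10\ell}\theta\|Z_0\|^2\le Ce^{-2\ell}.$$

By (7) and the spectral gap, the top block of $g(S)Z_0$ is within $Ce^{-2\ell}$ of $PY$. Applying $\Pi$, we obtain $\Pi PY$ within $Ce^{-2\ell}$.

The columns of $\Pi PY$ lie in $\mathcal N$, and its smallest singular value is at least $1/C$. The range of our approximation therefore has dimension $k$, and its unit vectors are within $Ce^{-2\ell}\le e^{-\ell}$ of $\mathcal N$.

Suppose that $q^*\le kh\ell/32$. Run an optimal algorithm on this input, stopping it after $q^*$ queries if the promise fails. The resulting procedure uses $q\le4q^*+kh\ell/20$ products, so $q+k\le ah/5$. It succeeds with probability at least $0.9\cdot2/3=0.6$. But Lemma 3 with $\delta=e^{-\ell}$ bounds that probability by $1/2$, a contradiction. ∎

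*Proof of the lower bound in Theorem 2.* Let $x_0$ attain the maximum defining $m(\varepsilon)$, so that $w(x_0)>\varepsilon$. We choose $x_*$ for $\beta=1$. For $\beta=-1$, reflect the choice by $x\mapsto K/x$.

Put

$$x_1=\min\{e^{76\gamma}x_0,\ K\gamma^{-2s-2}\}.$$

For large $K$, the interval $[x_1,\gamma^{2s+1}x_1]$ lies in $[\gamma,K/\gamma]$. The set where $d<\gamma$ is covered by $s$ intervals with endpoint ratio $\gamma^2$. Hence our interval contains a point $x_*$ with $d(x_*)\ge\gamma$. The ratio $x_*/x_0$ is bounded above and below in terms of $s$, so $d(x_*)=\Omega_s(d(x_0))$.

If $x_1=e^{76\gamma}x_0$, then $w(x_*)\ge e^{38\gamma}w(x_0)$. Otherwise $w(x_*)\ge\gamma^{-2s-2}$. In both cases, for small enough $\varepsilon$,

$$\log\frac{w(x_*)}\varepsilon\ge\max\Big\{38\gamma,\ \frac12\log\frac{w(x_0)}\varepsilon\Big\}.$$

Take $h=\lfloor\sqrt{d(x_*)/\gamma}\rfloor$ and $\ell=\lfloor\log(w(x_*)/\varepsilon)/38\rfloor$. Then $h\ell=\Omega_s(m(\varepsilon))$.

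If $\gamma kh\ell\le n$, apply Proposition 6. If not, decrease $k$, $h$ and $\ell$ one unit at a time, keeping $k,h\ge1$ and $\ell\ge\gamma$, until that inequality first holds. This is possible for $n\ge\gamma^2$, and a smaller $k$ is accommodated by zero columns in $Z$. Each step reduces $kh\ell$ by at most a factor of two. Proposition 6 then gives $q^*\ge n/(64\gamma)$. ∎

## 4 Projected Corrections and Error Analysis

From now on, assume $\kappa\ge4$ and $\varepsilon\le1/e$. For a finite shift $\xi$, let $\mathcal R_j(\xi)$ be the span of $(x+\xi)^{-1},\dots,(x+\xi)^{-j}$. Let $\mathcal R_j(\infty)$ be the span of $1,\dots,x^{j-1}$.

Let $V$ be an orthonormal basis for the span of the columns of all $f(E)Z$, with real $f\in\mathcal R_{4j}(\xi)$ and $\xi\in\Xi$. The projected correction is

$$\hat\Delta=V(\hat B^{\beta/2}-\hat A^{\beta/2})V^T,\qquad\hat A=V^TAV,\quad\hat B=V^TBV.\tag{11}$$

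We need a Chebyshev residual with additional decay. The decay lets us treat downdates without losing a factor $\log\kappa$.

**Lemma 7.** *Let $\xi\in[0,\infty]$, and let $\zeta\ne-\xi$ satisfy $\operatorname{Re}\zeta\le0$ and $\tau=|\zeta|>0$. Put $h^2=\max\{\bar\tau/\bar\xi,\bar\xi/\bar\tau\}$. If $j\ge3h$, there is $f\in\mathcal R_{2j}(\xi)$, with complex coefficients, such that*

$$|1-(x-\zeta)f(x)|\le Ce^{-j/(3h)}\frac{1+\tau}{x+\tau}\qquad(1\le x\le K).$$

*If $\zeta$ is real, so is $f$.*

*Proof.* Formulas for $\xi=\infty$ are understood as limits. Put

$$u(x)=\frac{(x-1)(K+\xi)}{(K-1)(x+\xi)},\qquad v(x)=\frac{(K-x)(1+\xi)}{(K-1)(x+\xi)}.$$

Then $u+v=1$, so we may write $u=\sin^2(\phi/2)$ and $v=\cos^2(\phi/2)$. The function $\chi=\cos j\phi$ is a polynomial of degree $j$ in $u$, and $|\chi|\le1$ on $[1,K]$.

At $x=\zeta$ we have $\operatorname{Re}(u\overline v)\le0$ and

$$2|uv|\ge\frac{(1+\xi)(K+\xi)(1+\tau)(K+\tau)}{K^2(\xi+\tau)^2}\ge\frac1{4h^2}.$$

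For the last inequality, assume by symmetry that $\tau\le\xi$. Then use $(1+\xi)(K+\xi)\ge K\xi^2/\bar\xi$ and $(1+\tau)(K+\tau)\ge K\bar\tau$.

Let $\eta=|\operatorname{Im}\phi(\zeta)|$. Since $\cosh\eta=|u|+|v|$,

$$\sinh^2\eta=2|uv|-2\operatorname{Re}(u\overline v)\ge\frac1{4h^2}.$$

Thus $\eta\ge1/(3h)$, $j\eta\ge1$, and $|\chi(\zeta)|\ge\sinh j\eta\ge e^{j/(3h)}/3$.

If $\tau>K$, take $r(x)=\chi(x)/\chi(\zeta)$. It obeys the required bound because $(1+\tau)/(x+\tau)\ge1/2$. If $\tau\le K$, take

$$r(x)=\frac{\chi(x)}{\chi(\zeta)}\cdot\frac{\chi(x)-\chi(\zeta)}{(x-\zeta)\chi'(\zeta)}.$$

Logarithmic differentiation of $\tan^2(\phi/2)=u/v$ gives

$$|\phi'(\zeta)|=\frac{\sqrt{|uv|}\,(K-1)}{|\zeta-1|\,|K-\zeta|}\ge\frac1{12h(1+\tau)}.$$

Hence $|\chi'(\zeta)|\ge\sinh(j\eta)/(4(1+\tau))$. Also, $|\chi(x)-\chi(\zeta)|\le3\sinh j\eta$ and $|x-\zeta|\ge(x+\tau)/\sqrt2$. So $r$ again obeys the required bound.

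In both cases $r(\zeta)=1$, and the only pole of $r$ on the Riemann sphere is at $-\xi$, of order at most $2j$. Take $f=(1-r)/(x-\zeta)$. ∎

**Proposition 8.** *If $j\ge6m(\varepsilon)$, then $\|\Delta-\hat\Delta\|\le C\varepsilon\Lambda$.*

*Proof.* For $t>0$ write $A_t=A+tI$, and similarly for the other matrices. Put

$$D(t)=A_t^{-1}-B_t^{-1},\qquad\hat D(t)=V(\hat A_t^{-1}-\hat B_t^{-1})V^T.$$

The usual integral representations of $x^{\pm1/2}$ give

$$\Delta-\hat\Delta=\frac\beta\pi\int_0^\infty t^{\beta/2}\big(D(t)-\hat D(t)\big)\,dt.\tag{12}$$

All four matrices $A,B,\hat A,\hat B$ have spectra in $[1,\kappa]$. So both $\|D\|$ and $\|\hat D\|$ are at most $\kappa/((1+t)(\kappa+t))$. With $\tau=t^{1/p}$ and $h=\sqrt{d(\bar\tau)}$, we claim that

$$\|D-\hat D\|\le Ce^{-j/(3h)}\frac{\kappa}{(1+t)(\kappa+t)}\tag{13}$$

for all $t\notin\Xi$. We may assume $j\ge3h$, since otherwise the preceding bound suffices.

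Choose a shift attaining $d(\bar\tau)$. For $p=1$, apply Lemma 7 with $\zeta=-t$. For $p=2$, apply it with $\zeta=i\sqrt t$ and replace $f(x)$ by $|f(x)|^2$, which belongs to $\mathcal R_{4j}(\xi)$ as a function of real $x$. A residual $r$ then becomes $1-|1-r|^2$. In either case we obtain a real $f\in\mathcal R_{4j}(\xi)$ with

$$|1-(x^p+t)f(x)|^2\le\delta^2\frac{1+t}{x^p+t},\qquad\delta=Ce^{-j/(3h)}.$$

Again we may assume $\delta\le1/2$.

Let $Y=A_t^{-1}Z$, $\hat Y=V\hat A_t^{-1}V^TZ$ and $G=Y-\hat Y$. For every vector $c$, the Galerkin solution $\hat Yc$ is at least as close to $Yc$ in the $A_t$-norm as $f(E)Zc$ is. Therefore

$$G^TA_tG\preceq\delta^2(1+t)Y^TY.\tag{14}$$

Galerkin orthogonality also gives $Z^T\hat Y=Z^TY-G^TA_tG$.

The matrix $W=I+\alpha Z^TY$ is positive definite because $B_t$ is. Put $Y_1=YW^{-1/2}$ and $G_1=GW^{-1/2}$. By the Sherman–Morrison–Woodbury formula,

$$D=\alpha Y_1Y_1^T,\qquad\hat D=\alpha(Y_1-G_1)(I-\alpha G_1^TA_tG_1)^{-1}(Y_1-G_1)^T.$$

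Since $\|Y_1\|^2=\|D\|\le1/(1+t)$, inequality (14) yields $\|G_1^TA_tG_1\|\le\delta^2$ and $\|G_1\|\le\delta\|Y_1\|$. Thus $\|D-\hat D\|\le4\delta\|D\|$, proving (13).

Define $\epsilon_j(x)=w(x)\exp(-j/(3\sqrt{d(x)}))$. Insert (13) in (12) and split the integral at $1$ and $\kappa$. This gives

$$\frac{\|\Delta-\hat\Delta\|}{\Lambda}\le C\Big(\epsilon_j(1)+\epsilon_j(K)+\int_1^K\epsilon_j(x)\frac{dx}x\Big).$$

Since $j\ge6m(\varepsilon)$, we have $\epsilon_j\le\min\{w,\varepsilon^2/w\}\le\varepsilon$. Also $dx/x\le2|dw|/w$, and

$$\int_0^\infty\min\{w,\varepsilon^2/w\}\frac{dw}w=2\varepsilon.$$

The proposition follows. ∎

## 5 Algorithm

One procedure handles all four choices of $(\alpha,\beta)$. Let $C_2\ge1$ be the constant in Proposition 8.

> **Algorithm 1.** Updating or downdating the square root or its inverse.
>
> 1. Set $j=\lceil6m(\varepsilon/(2C_2))\rceil$.
> 2. If $4skj\ge n$, recover $E$ with $n$ queries and set $V=I$. Otherwise, for each shift, apply its oracle $4j$ times in succession to the block $Z$, and form the basis $V$ of Section 4.
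> 3. Form $\hat A=V^TAV$ and $\hat B=\hat A+\alpha(V^TZ)(V^TZ)^T$.
> 4. Diagonalize $\alpha\beta(\hat B^{\beta/2}-\hat A^{\beta/2})$, discard the eigenvalues that are at most $\varepsilon\Lambda/2$, and factor the remainder as $\hat U\hat U^T$.
> 5. Return $U=V\hat U$.

*Proof of the upper bound in Theorem 2.* Step 3 needs no further queries. Indeed,

$$E(E+\xi I)^{-i}Z=(E+\xi I)^{-(i-1)}Z-\xi(E+\xi I)^{-i}Z,$$

and for the infinite shift we have computed one more power than we put in the basis. So $EV$ is known. Then $\hat A=V^T(EV)$ if $p=1$, and $\hat A=(EV)^T(EV)$ if $p=2$.

The matrix in step 4 is positive semidefinite by operator monotonicity. Proposition 8 and the truncation give total error at most $\varepsilon\Lambda$.

For any constant $c\ge1$ we have

$$m(\varepsilon/c)\le c(1+\log c)\,m(\varepsilon).$$

To see this, move $x$ to the point $x'$ with $w(x')=\min\{1,cw(x)\}$. This changes $\sqrt d$ by at most a factor of $c$. If $w(x')=1$, also use $\log(c/\varepsilon)\le(1+\log c)\log(1/\varepsilon)$. Since $m(\varepsilon)\ge1$, the number of queries is $O(\min\{n,sk\,m(\varepsilon)\})$.

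For the rank we use Theorem 3 of Shmueli et al. (2022). For two matrices with spectra in $[1,\kappa]$ and difference of rank at most $k$, it implies that the difference $\Delta'$ of their square roots satisfies

$$\sigma_{1+ki}(\Delta')\le4\exp\Big(-\frac{\pi^2i}{\log(8\sqrt{2\kappa}+4)}\Big)\|\Delta'\|.$$

Apply this to $\hat A,\hat B$ if $\beta=1$, and to $\kappa\hat A^{-1},\kappa\hat B^{-1}$ if $\beta=-1$. As $\|\hat\Delta\|\le\Lambda$, step 4 keeps $O(k\log\kappa\log(1/\varepsilon))$ eigenvalues. ∎

### 5.1 Costs

If Algorithm 1 makes $q$ queries, its other work consists of $O(nq^2)$ arithmetic operations and three symmetric eigendecompositions of order at most $q$. Our analysis assumes exact arithmetic.

To obtain the table in the introduction, note that $d(x)$ equals $K/x$, $x$ and $\min\{x,K/x\}$ for $\Xi=\{\infty\}$, $\{0\}$ and $\{0,\infty\}$, respectively. In each case, either $d$ and $w$ are largest at the same endpoint, or the entry follows from

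$$\max_{1\le u\le h}u\log(y/u)=\Theta\big(h\log(1+y/h)\big)\qquad(h\ge1,\ y\ge e),$$

with $u=\sqrt{d(x)}$ and $y=\varepsilon^{-1/p}$.

## 6 Applications

### 6.1 Low-Rank Riccati and Lyapunov Solvers

For $p=2$ and $\alpha=\beta=1$, Problem 1 asks for the positive semidefinite solution of

$$E\Delta+\Delta E+\Delta^2=ZZ^T,$$

which is the equation used by Shmueli et al. Take $k=1$, $\varepsilon=1/\kappa$ and $\Xi=\{0,\infty\}$. An adequate solution of rank $r=O(\log^2\kappa)$ exists, but Theorem 2 requires $\Omega(\min\{n,\kappa^{1/8}\log\kappa\})$ queries to find one. So no solver that uses $r^{O(1)}$ products with $E$ and $E^{-1}$ reaches, on all inputs, the accuracy that the decay bound makes available. This does not restrict solvers that exploit additional structure, such as a known diagonal form.

The linear equation is hard as well.

**Corollary 9.** *Suppose that $E$ has spectrum in $[1,K]$ and is accessed through queries. Let $n$, $K$ and $1/\varepsilon$ be sufficiently large in terms of $s$. Solving $E\Delta+\Delta E=ZZ^T$ to error $\varepsilon\|\Delta\|$, with probability at least $2/3$ on every input, requires*

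$$\Omega_s\Big(\min\Big\{n,\ k\log(1/\varepsilon)\max_x\sqrt{d(x)}\Big\}\Big)$$

*queries.*

*Proof.* Use the matrices $S$ and $Z_0$ of Proposition 6 with $p=2$ and $\beta=1$. After rescaling, the equation is $S\Delta+\Delta S=Z_0Z_0^T$. It gives $\Delta G_j=(S+\tau_jI)^{-1}Z_0$, and hence $\Delta W=g(S)Z_0$. Since $Z_0Z_0^T\preceq\|S^{-1/2}Z_0\|^2S$, the integral formula for the solution gives

$$\|\Delta\|\le\tfrac12\|S^{-1/2}Z_0\|^2\le C\ell.$$

If $\varepsilon\le e^{-38\ell}$, a successful output therefore determines $g(S)Z_0$ within $Ce^{-2\ell}$. The rest of Proposition 6, and the subsequent choice of parameters, apply with $w$ replaced by $1$. ∎

With products by $E$ and $E^{-1}$, the bound is $\Omega(\min\{n,kK^{1/4}\log(1/\varepsilon)\})$. So no algorithm in this model can improve the fourth-root dependence in the convergence rate of the extended Krylov method.

### 6.2 How Many Factorizations Are Needed?

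With a direct solver, each distinct finite shift requires a factorization. Our bounds determine how these can be traded against solves.

**Corollary 10.** *Fix $s$, let $n$ and $\kappa$ be sufficiently large in terms of $s$, and let $\varepsilon\le1/\kappa$. For the best prescribed set of $s$ shifts,*

$$q^*=\Theta_s\big(\min\{n,\ k\,\kappa^{1/(4ps)}\log(1/\varepsilon)\}\big).$$

*If $s=s(\kappa)$ may grow, a query bound that is independent of $n$ and polynomial in $k$, $\log\kappa$ and $\log(1/\varepsilon)$ is attainable with $s=O(\log\kappa/\log\log\kappa)$. It is not attainable with $s=o(\log\kappa/\log\log\kappa)$.*

*Proof.* If $\varepsilon\le1/\kappa$, then $\log(w(x)/\varepsilon)$ lies between $\frac12\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. Comparing logarithmic lengths shows that $\max d\ge K^{1/(2s)}$. Equality holds for the shifts $K^{(2i-1)/(2s)}$, $1\le i\le s$. Theorem 2 gives the first assertion.

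The upper bound in Section 5 has an absolute constant and needs only $\kappa\ge4$ and $\varepsilon\le1/e$. With $s=\lceil\log\kappa/\log\log\kappa\rceil$, it gives the claimed polynomial bound.

Finally, suppose that $s=o(\log\kappa/\log\log\kappa)$. For large $\kappa$, the interval $[\gamma,K/\gamma]$ contains a point with

$$d(x_*)\ge(K/\gamma^2)^{1/(2s)}\ge K^{1/(4s)}.$$

Apply Proposition 6 with $k=1$, $\ell=\gamma$, $\varepsilon=\exp(-\log^5\kappa)$, large $n$, and $h=\lfloor K^{1/(8s)}/\sqrt\gamma\rfloor$. Since $\gamma=O(\log^4\kappa)$, its hypotheses hold, and $h$ grows faster than every power of $\log\kappa$. ∎

The hard matrix in Lemma 5 depends on the shifts. Our lower bounds therefore do not cover algorithms that choose new shifts as they run.
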